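\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\indist}{\rightsquigarrow}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Nonparametric Efficiency \\ with Partially Missing Exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exposures often go unrecorded for part of a study sample. For exposures missing at random given covariates and outcomes, Kennedy found the efficient influence function of the counterfactual mean, and showed that the resulting estimator has second-order bias and can attain the efficiency bound. We give a shorter, self-contained proof. Adding and subtracting a single term yields the exact bias, and with it the convergence rate and limit law. For the efficiency bound, we evaluate the estimating function at the weights of one distribution and the regressions of another. This hybrid is unbiased under both, so the difference quotient of the parameter has an exact formula with no remainder. No nuisance function is differentiated and no projection theorem is used. We also show that a boundedness condition implicit in the original rate theorem cannot be dropped, and give a bound that holds without it. The result for missing instruments follows as a corollary.
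\end{abstract}

\section{Introduction}

Many studies record covariates and outcomes for everyone but the exposure for only some. Examples include maternal body mass index in obstetric records \citep{zhang2016}, physical activity in cohort studies \citep{shortreed2010}, and genotypes used as instruments \citep{burgess2011}. The nonparametric efficiency theory for this problem is due to \citet{kennedy2020}. His main result has two parts: a formula for the efficient influence function (his Theorem 1), and a second-order error bound and efficient normal limit for the estimator built from it (his Theorem 2). The same influence function has since been used for policy learning \citep{sundberg2026}.

There are two established routes to results of this kind; \citet{barnatchez2025} compare them in a broader two-phase setting. The first is Kennedy's. He splits the influence function into contributions from the numerator and denominator of a ratio, recombines their expectations into a von Mises expansion, and then differentiates the remainder along parametric submodels. The last step relies on derivatives of four nuisance functions and on differentiation under the integral. The second route starts from the complete-data influence function and applies the projection theory for missing data \citep{robins1994,tsiatis2006}. It is brief once those two results are granted. More generally, one can pass from Neyman orthogonality to pathwise differentiability after checking regularity conditions \citep{chen2026}.

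Here we prove both parts from one identity, obtained by adding and subtracting a term (Lemma \ref{bias}). The main simplification is to let its four nuisance functions come from different distributions. Taking the weights from $\mathbb{Q}$ and the regressions from $\Pb$ gives a function $\phi_{\mathbb{Q},\Pb}$ for which the target $\psi$ satisfies
$$ \psi(\mathbb{Q})-\psi(\Pb)=\int \phi_{\mathbb{Q},\Pb} \ d(\mathbb{Q}-\Pb) $$
exactly. Differentiability of $\psi$ then reduces to continuity of two conditional probabilities. Taking the four functions to be estimates gives the error bound.

Several ingredients are borrowed. The estimator and the value of its bias are Kennedy's. Product forms for bias are classical \citep{robins2008,rotnitzky2021}, and \citet{bolouri2026} separates an exact bias into missingness and treatment layers in a related problem. Our sample-splitting step is the usual one \citep{chernozhukov2018,kbg2020}. Writing an increment as a continuous slope times a displacement is Carath\'eodory's formulation of the derivative \citep{kuhn1991}, and a different remainder-free identity is known for linear parameters in convex models \citep{vdl1995}. We do not know of an earlier use of the hybrid identity above, although it follows at once from double robustness.

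One qualification concerns the statement being proved. The proof of Kennedy's Theorem 2 treats the outcome and the fitted outcome regression as bounded, but the statement does not list this condition. Without it the statement is false, even for Gaussian outcomes (Appendix \ref{counter}). We prove the theorem with the condition made explicit, as a special case of a bound that does not need it.

\section{Missing Exposures}

This section contains the proof. After fixing notation we derive the bias identity, then the efficiency bound, and then the behavior of the estimator.

\subsection{Setup}

The data are $n$ independent copies of $O=(X,R,RZ,Y)\sim\Pb$, with covariates $X\in\R^d$, an exposure $Z$ taking finitely many values and seen only when $R=1$, and outcomes $Y\in\R^p$. We write $|\cdot|$ for the Euclidean norm, $\Pb f=\int f\,d\Pb$, $\|f\|^2=\Pb|f|^2$, and $\Pn$ for the sample average. Fix an exposure level $z$, shown as a subscript only when needed, and let $I=\one(Z=z)$. Define
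\begin{align*}
\pi&=\E(R\mid X,Y), & \lambda&=\E(RI\mid X,Y)/\pi, \\
\gamma&=\E(\lambda\mid X), & m&=\beta/\gamma, \quad\text{where } \beta=\E(\lambda Y\mid X).
\end{align*}
We call $(\pi,\gamma)$ the \emph{weights} and $(\lambda,m)$ the \emph{regressions}. The target is
$$ \psi=\psi(\Pb)=\E\{m(X)\}. $$
The nonparametric model $\mathcal{P}$ consists of all distributions of $O$ with $\E|Y|^2<\infty$ such that, for some $\epsilon>0$,
\begin{equation}
\text{(Positivity.)}\quad \epsilon<\pi<1-\epsilon \ \text{ and } \ \epsilon<\gamma_z<1-\epsilon \ \text{ for all $z$, almost surely.} \tag{P}\label{pos}
\end{equation}
Since $m$ is a weighted conditional mean of $Y$, Jensen's inequality gives $\|m\|^2\le\|Y\|^2/\epsilon$.

\subsection{Identification \& Efficiency Bound}

The causal meaning of $\psi$ is as in \citet{kennedy2020}. If $R\ind Z\mid(X,Y)$ then $\lambda=\E(I\mid X,Y)$, so that $m=\E(IY\mid X)/\E(I\mid X)=\E(Y\mid X,Z=z)$. If the potential outcomes also satisfy $Y=Y^Z$ and $Z\ind Y^z\mid X$, then $\psi=\E(Y^z)$. The proofs below do not use these assumptions.

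Let $\bar\pi,\bar\lambda$ be any functions of $(X,Y)$, and let $\bar\gamma,\bar m$ be any functions of $X$. They need not come from a common distribution. Kennedy's estimating function is
\begin{equation}\label{phi}
\phi(\bar\pi,\bar\gamma;\bar\lambda,\bar m)=\bar m+\left\{\bar\lambda+\frac{R(I-\bar\lambda)}{\bar\pi}\right\}\frac{Y-\bar m}{\bar\gamma},
\end{equation}
and we write $\phi=\phi(\pi,\gamma;\lambda,m)$, which is square-integrable. Our only lemma gives the mean of \eqref{phi}.

\begin{lemma}\label{bias}
Let $\Pb\in\mathcal{P}$. If $\bar\pi,\bar\gamma$ are bounded away from zero and $\bar\lambda,\bar m$ are square-integrable, then $\bar\phi=\phi(\bar\pi,\bar\gamma;\bar\lambda,\bar m)$ satisfies
$$ \Pb\bar\phi-\psi=\E\left\{\Big(1-\frac{\gamma}{\bar\gamma}\Big)(\bar m-m)+\Big(1-\frac{\pi}{\bar\pi}\Big)(\bar\lambda-\lambda)\,\frac{Y-\bar m}{\bar\gamma}\right\}. $$
\end{lemma}

\begin{proof}
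Adding and subtracting $\lambda$ inside the braces of \eqref{phi} gives
$$ \bar\phi-m=\left[\bar m-m+\frac{\lambda(Y-\bar m)}{\bar\gamma}\right]+\left[\bar\lambda-\lambda+\frac{R(I-\bar\lambda)}{\bar\pi}\right]\frac{Y-\bar m}{\bar\gamma}, $$
where both brackets and the last factor are square-integrable. Condition the first term on $X$ and the second on $(X,Y)$. The result follows because, by definition, $\E\{\lambda(Y-\bar m)\mid X\}=\gamma(m-\bar m)$ and $\E\{R(I-\bar\lambda)\mid X,Y\}=\pi(\lambda-\bar\lambda)$.
\end{proof}

In particular, $\bar\phi$ is unbiased when its weights are correct, and also when its regressions are correct. A single function can therefore be unbiased under two distributions at once, which is how we obtain Kennedy's Theorem 1.

We use the standard definition \citep[Section 25.3]{vdv1998}. Given a family of submodels $t\mapsto\Pb_t$ through $\Pb_0=\Pb$, the efficient influence function is the function $\varphi$, with coordinates in the closed linear span of their scores, such that $\frac{d}{dt}\psi(\Pb_t)|_{t=0}=\Pb(\varphi s)$ for each submodel and its score $s$. We take the usual family $d\Pb_t=(1+ts)\,d\Pb$ with $s$ bounded and $\Pb s=0$. These scores are dense in the space $L_2^0(\Pb)$ of all mean-zero square-integrable functions, so no family has a larger closed span. Appendix \ref{paths} shows that the argument also covers general smooth submodels.

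\begin{theorem}\label{eif}
At every $\Pb\in\mathcal{P}$, the efficient influence function of $\psi$ is $\phi-\psi$.
\end{theorem}

\begin{proof}
Let $d\Pb_t=(1+ts)\,d\Pb$, and mark quantities under $\Pb_t$ with a subscript $t$. For bounded $V\ge0$ and any $\sigma$-field $\mathcal{G}$, Bayes' rule gives
$$ \E_t(V\mid\mathcal{G})=\frac{\E\{V(1+ts)\mid\mathcal{G}\}}{\E(1+ts\mid\mathcal{G})}=\{1+O(t)\}\,\E(V\mid\mathcal{G}), $$
with a constant depending only on $\sup|s|$. Taking $V=R$, $RI$ and $\lambda_t$ in turn shows that $(\pi_t,\lambda_t,\gamma_t)\to(\pi,\lambda,\gamma)$ uniformly as $t\to0$, for every $z$. In particular $\Pb_t\in\mathcal{P}$ for small $t$.

Now let $\phi^*_t=\phi(\pi_t,\gamma_t;\lambda,m)$. Its weights are correct under $\Pb_t$ and its regressions are correct under $\Pb$. Lemma \ref{bias}, applied under each distribution, gives $\Pb_t\phi^*_t=\psi(\Pb_t)$ and $\Pb\phi^*_t=\psi(\Pb)$. Therefore
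\begin{equation}\label{secant}
\frac{\psi(\Pb_t)-\psi(\Pb)}{t}=\frac{(\Pb_t-\Pb)\phi^*_t}{t}=\Pb(\phi^*_t s)\ \longrightarrow\ \Pb(\phi s)=\Pb\{(\phi-\psi)s\},
\end{equation}
where the limit holds because $\phi^*_t-\phi$ is $Y-m$ times a factor tending uniformly to zero. Finally $\Pb\phi=\psi$ by Lemma \ref{bias}, so the coordinates of $\phi-\psi$ lie in $L_2^0(\Pb)$.
\end{proof}

The nonparametric efficiency bound is thus $\cov(\phi)$. Note that \eqref{secant} uses no rate of convergence for the weights, and never compares the perturbed outcome regression $m_t$ with $m$.

\subsection{Estimation \& Limiting Distribution}

As in \citet{kennedy2020}, let $(\widehat\pi,\widehat\lambda,\widehat\beta,\widehat\gamma)$ be estimates computed from an independent sample. We take them to be square-integrable, so that their errors are finite. Put
$$ \widehat m=\widehat\beta/\widehat\gamma,\qquad \widehat\phi=\phi(\widehat\pi,\widehat\gamma;\widehat\lambda,\widehat m),\qquad \widehat\psi=\Pn\widehat\phi . $$
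In $\Pb\widehat\phi$ and in norms, the estimates are held fixed. Kennedy's error term is
$$ S_n=\|\widehat\pi-\pi\|\,\|\widehat\lambda-\lambda\|+\big(\|\widehat\beta-\beta\|+\|\widehat\gamma-\gamma\|\big)\|\widehat\gamma-\gamma\| . $$
To reach it, his proof absorbs the factors $Y-\widehat m$ and $\widehat m$ into a constant. This amounts to assuming
\begin{equation}
\text{(Boundedness.)}\quad |Y|\le C \ \text{ and } \ |\widehat m|\le C \ \text{ almost surely, for a constant } C. \tag{B}\label{bdd}
\end{equation}
The last sentence of the next result is his Theorem 2. The rest of it does not need \eqref{bdd}.

\begin{theorem}\label{est}
Suppose $\widehat\pi,\widehat\gamma\ge\epsilon$ and $\|\widehat\phi-\phi\|=o_\Pb(1)$. Then
\begin{equation}\label{linear}
\widehat\psi-\psi=\Pn(\phi-\psi)+b_n+o_\Pb(n^{-1/2}),
\end{equation}
where $b_n=\Pb\widehat\phi-\psi$ satisfies
\begin{equation}\label{bn}
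|b_n|\le\epsilon^{-1}\|\widehat\gamma-\gamma\|\,\|\widehat m-m\|+\epsilon^{-2}\|\widehat\pi-\pi\|\,\|(\widehat\lambda-\lambda)(Y-\widehat m)\| .
\end{equation}
Under \eqref{bdd} we have $\widehat\psi-\psi=O_\Pb(n^{-1/2}+S_n)$, and if moreover $S_n=o_\Pb(n^{-1/2})$ then
$$ \sqrt n(\widehat\psi-\psi)\indist N\big(0,\cov(\phi)\big). $$
\end{theorem}

\begin{proof}
The last term of \eqref{linear} is $e_n=\Pn(\widehat\phi-\phi)-b_n$. Given the training sample, it is an average of $n$ independent centered vectors, so by Chebyshev's inequality and bounded convergence
\begin{equation}\label{cheb}
\Pr(\sqrt n\,|e_n|>\delta)\le\E\min\big(1,\ \|\widehat\phi-\phi\|^2/\delta^2\big)\to0
\end{equation}
for each $\delta>0$. The bound \eqref{bn} follows from Lemma \ref{bias} and Cauchy--Schwarz. Under \eqref{bdd} we have $|Y-\widehat m|\le2C$ and $|m|\le C$. Since
$$ \widehat\gamma\,(\widehat m-m)=(\widehat\beta-\beta)-m(\widehat\gamma-\gamma), $$
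it follows from \eqref{bn} that $|b_n|\le(1+2C)\epsilon^{-2}S_n$. The central limit theorem for $\Pn(\phi-\psi)$ now gives both remaining claims.
\end{proof}

Theorems \ref{eif} and \ref{est} together show that $\widehat\psi$ attains the efficiency bound, which completes the proof of the main result. For unbounded outcomes, the same normal limit holds whenever the right side of \eqref{bn} is $o_\Pb(n^{-1/2})$. The argument also gives consistency when $\widehat\phi$ does not converge to $\phi$.

\begin{corollary}\label{robust}
Suppose \eqref{bdd} holds, $\widehat\pi,\widehat\gamma\in[\epsilon,1]$ and $\widehat\lambda\in[0,1]$. Then $\widehat\psi$ is consistent provided that one of $(\widehat\pi,\widehat\lambda)$ and one of $(\widehat\gamma,\widehat m)$ are consistent in $L_2(\Pb)$.
\end{corollary}

\begin{proof}
Here $\widehat\phi-\phi$ is uniformly bounded, so the inequality in \eqref{cheb} gives $e_n=O_\Pb(n^{-1/2})$. Each product in \eqref{bn} has one bounded factor and one that is $o_\Pb(1)$.
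\end{proof}

This contains Kennedy's Corollary 1, which requires $\widehat\gamma$ to be consistent. The same robustness pattern is known for the related estimator that imputes the whole complete-data influence function \citep{barnatchez2025,wang2026}.

\section{Application to Missing Instruments}

Kennedy's Theorem 3 concerns a partially missing instrument $Z\in\{0,1\}$, and it follows directly from \eqref{linear}. The outcome vector now has two coordinates, a binary treatment and a scalar response, marked by superscripts $a$ and $y$. Let
$$ N=\psi_1^y-\psi_0^y,\qquad D=\psi_1^a-\psi_0^a,\qquad \theta=N/D . $$
Under the usual instrumental variable conditions, $D>0$ and $\theta$ is the average effect among compliers \citep{imbens1994,abadie2003}. Define $\widehat\theta=\widehat N/\widehat D$ by substituting $\widehat\psi_z$ for $\psi_z$, and let $\xi=(\phi_1^y-\phi_0^y)-\theta(\phi_1^a-\phi_0^a)$.

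\begin{corollary}
Suppose $D\ne0$, and that \eqref{bdd} and the hypotheses of Theorem \ref{est} hold for $z=0,1$. Then $\widehat\theta-\theta=O_\Pb(n^{-1/2}+S_{n,0}+S_{n,1})$. If $S_{n,0}+S_{n,1}=o_\Pb(n^{-1/2})$, then $\sqrt n(\widehat\theta-\theta)$ is asymptotically normal with mean zero and variance $\var(\xi/D)$.
\end{corollary}

\begin{proof}
We have $\Pb\xi=N-\theta D=0$, and \eqref{linear} gives
$$ \widehat D\,(\widehat\theta-\theta)=\widehat N-\theta\widehat D=\Pn\xi+O_\Pb(S_{n,0}+S_{n,1})+o_\Pb(n^{-1/2}). $$
Also $\widehat D\to D$ in probability, by \eqref{linear} and $|b_{n,z}|\le\|\widehat\phi_z-\phi_z\|$. Both claims follow from the central limit theorem and Slutsky's lemma.
\end{proof}

\section{Discussion}

Two choices shorten the original proof. Keeping the ratio $m=\beta/\gamma$ intact exposes two brackets of the same form in Lemma \ref{bias}, each with a conditional mean that is already a product, so there are no terms to cancel or recombine. Mixing the nuisance functions of two distributions then makes the bias exactly zero under both, so the analysis of a remainder along submodels disappears. The tools that remain are Bayes' rule, the Cauchy--Schwarz and Chebyshev inequalities, and the central limit theorem.

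The step \eqref{secant} uses little that is specific to missing exposures. It needs an estimating function that is unbiased when either of two blocks of nuisance functions is correct, and that varies continuously with one block. Time-varying exposures are a natural setting in which to try it next.

\appendix
\section{Appendix}

This appendix concerns the scope of the two theorems. Their proofs do not rely on it.

\subsection{Why Boundedness Is Needed}\label{counter}

We show that neither half of \eqref{bdd} can simply be deleted. In both examples $z=1$, the variables $X,R,Z,Y$ are independent, $R$ and $Z$ are fair coins, and $Y$ is symmetric. Hence $\pi=\lambda=\gamma=1/2$ and $m=\psi=0$.

First let $Y$ be standard normal. Put $A_n=\{|Y|>a_n\}$, where $a_n\to\infty$ is chosen so that $\Pb(A_n)=(na_n)^{-1/2}$. This is possible for large $n$ because $\sqrt a\,\Pb(|Y|>a)$ is continuous and positive and tends to zero as $a\to\infty$. Compute the estimates from the distribution that keeps the law of $(X,Y)$ and has
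$$ \widehat\pi=\tfrac12+\tfrac14\one_{A_n},\qquad \widehat\lambda=\tfrac12+\tfrac14\sign(Y)\one_{A_n}. $$
Then $\widehat\gamma=1/2$ and $\widehat m=\E(|Y|\one_{A_n})/2\to0$. So $\|\widehat\phi-\phi\|\to0$ by dominated convergence, and $S_n=\Pb(A_n)/16=o(n^{-1/2})$. Every hypothesis printed in Kennedy's Theorem 2 holds. However, Lemma \ref{bias} and symmetry give
$$ b_n=\tfrac16\E(|Y|\one_{A_n})\ge\tfrac16\sqrt{a_n/n}. $$
By \eqref{linear}, $\sqrt n(\widehat\psi-\psi)\to\infty$ in probability, so both the rate and the normal limit fail.

Next let $Y=\pm1$, let $X$ be uniform on $[0,1]$, and put $A_n=\{X\le n^{-3/5}\}$. Take $\widehat\pi=\widehat\lambda=\frac12+\frac14\one_{A_n}$, $\widehat\gamma=\frac12$ and $\widehat m=n^{1/5}\one_{A_n}$. Then $\|\widehat\phi-\phi\|=O(n^{-1/10})$ and $S_n=n^{-3/5}/16$, whereas $b_n=-n^{-2/5}/6$. Both conclusions fail again.

\subsection{Other Submodels}\label{paths}

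Theorem \ref{eif} is unchanged if one value of $\epsilon$ in \eqref{pos} is fixed for the whole model. Let $G_\delta$ be the event that $\pi$ and all the $\gamma_z$ lie in $(\epsilon+\delta,1-\epsilon-\delta)$, and use the scores $s=g\one_{G_\delta}-\Pb(g\one_{G_\delta})$ with $g$ bounded and $\delta>0$. These are still dense in $L_2^0(\Pb)$. Wherever $\pi$ or $\gamma_z$ is outside that interval, $s$ is constant given $(X,Y)$ or $X$ respectively, so that weight does not move. Hence $\Pb_t$ stays in the model for small $t$.

The hybrid argument also gives the derivative along any submodel that is differentiable in quadratic mean and has bounded second moments.

\begin{proposition}
Let $\Pb_t$ satisfy \eqref{pos} with a common $\epsilon$, and let $\sup_t\E_t|Y|^2<\infty$. Suppose the densities $p_t$ with respect to a measure $\nu$ satisfy $r_t=(\sqrt{p_t}-\sqrt p)/t\to s\sqrt p/2$ in $L_2(\nu)$, where $p=p_0$. Then $\frac{d}{dt}\psi(\Pb_t)|_{t=0}=\Pb(\phi s)$.
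\end{proposition}

\begin{proof}
Choose versions of all weights in $[\epsilon,1]$ and of all $\lambda_t$ in $[0,1]$, and note that $\delta_t=\int|p_t-p|\,d\nu\to0$. If $V\in[0,1]$ has conditional means $v,v_t\in[0,1]$ given $\mathcal{G}$ under $\Pb,\Pb_t$, then
$$ \Pb|v-v_t|=(\Pb-\Pb_t)\{\sign(v-v_t)(V-v_t)\}\le\delta_t . $$
Taking $V=R$, $RI$ and $\lambda_t$ in turn shows that $(\pi_t,\lambda_t,\gamma_t)\to(\pi,\lambda,\gamma)$ in $\Pb$-probability.

Let $f_t,f$ be the marginal densities of $X$ and put $H_t=\{f_t>2f\}$, so that $\Pb(H_t)\le\delta_t$. Define $\phi_t^*=\phi(\pi_t,\bar\gamma;\lambda,\bar m)$, where $(\bar\gamma,\bar m)$ equals $(\gamma_t,m)$ off $H_t$ and $(\gamma,m_t)$ on $H_t$. Then $\phi_t^*\to\phi$ in $\Pb$-probability. Moreover
$$ (\Pb+\Pb_t)|\bar m|^2\le3\,\Pb|m|^2+\tfrac32\,\Pb_t|m_t|^2, $$
so $(\Pb+\Pb_t)|\phi_t^*|^2$ is bounded in $t$. Under either distribution, each product in Lemma \ref{bias} has a vanishing factor at every point. Therefore
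$$ \frac{\psi(\Pb_t)-\psi(\Pb)}{t}=\int\phi_t^*(\sqrt{p_t}+\sqrt p)\,r_t\,d\nu=\Pb(h_ts)+o(1),\qquad h_t=\tfrac12\phi_t^*\big(1+\sqrt{p_t/p}\big), $$
where the second equality uses Cauchy--Schwarz. The functions $h_t$ are bounded in $L_2(\Pb)$, so $h_ts$ is uniformly integrable. Since $h_t\to\phi$ in $\Pb$-probability, $\Pb(h_ts)\to\Pb(\phi s)$.
\end{proof}

\end{document}
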